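# How Many Replicas Does the Ramp Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao and Faulkner obtained the ramp in the modular spectral form factor of a Haar random state by continuing integer replica correlators. We determine how many replicas this requires. We consider exact state $k$-designs, which reproduce every Haar correlator with at most $k$ replicas. Let the subsystem dimensions satisfy $N_A/N_B\to\lambda\in(0,1)$, let the modular time satisfy $\ln N_A\ll s\ll N_A/\ln N_A$, and put $\alpha^*=2\sqrt\lambda/(1-\lambda)$. If $k$ exceeds $2\alpha^*s$ by a fixed factor, every $k$-design has the Haar ramp at time $s$. If $k$ is smaller by a fixed factor, we construct a $k$-design whose connected form factor at that time exceeds the ramp by a factor of order at least $N_A^2/s$. Below $\alpha^*s$ we construct another that removes the ramp. Between the two thresholds an explicit part of the ramp survives in every design, and this bound is attained when $s\ll\sqrt{N_A}$. At fixed $s\ne0$ the thresholds are logarithmic in $N_A$ for $\lambda<1$. For equal subsystems at inverse temperature $\beta>0$, the number of replicas needed at fixed $s\neq0$ is of order $N_A^{1/(1+2\beta)}$.

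## 1 Introduction

Random matrix correlations between energy levels are a standard signature of quantum chaos [1]. They appear in the spectral form factor as a linear ramp [2], which JT gravity computes from the double trumpet [3]. The same diagnostic applies to the modular Hamiltonian $-\ln\rho_A$ of a bipartite pure state. It has been studied in chaotic wave functions [4], in Haar random states [5], and recently for Ryu–Takayanagi surfaces [6].

Write $N=N_A\le N_B$, and let $x_1,\dots,x_N$ be the eigenvalues of $N\rho_A$. For a function $F$ we abbreviate $\operatorname{tr}F=\sum_iF(x_i)$. Fix $\beta\ge0$ and set
$$z=\beta+is,\qquad f(x)=x^z,\qquad Z=\operatorname{tr}f,\qquad g_{\mathcal E}(s)=\langle|Z|^2\rangle_{\mathcal E}-|\langle Z\rangle_{\mathcal E}|^2,$$
with $f(0)=0$. Thus $g_{\mathcal E}$ is $N^{2\beta}$ times the connected modular form factor of the ensemble $\mathcal E$. A subscript $H$ denotes the Haar ensemble.

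When $N_A/N_B\to\lambda$, the Haar spectrum fills the interval between $x_\pm=(1\pm\sqrt\lambda)^2$. Cao and Faulkner [5] wrote $\langle\operatorname{tr}\rho_A^n\operatorname{tr}\rho_A^m\rangle_c$ as a sum over annular non-crossing permutations and continued $n,m\to\beta\pm is$. They found a ramp with slope
$$K(\beta,\lambda)=\frac1{2\pi}\int_{x_-}^{x_+}x^{2\beta-1}dx .$$
They also extended the calculation to equilibrated states and fixed area states, whose replica correlators have the same form.

The continuation uses all integers $n,m$, whereas control of a physical ensemble usually extends to a limited number of replicas. We ask how far the input can be reduced. An exact $k$-design is a probability distribution on pure states for which $\langle(|\psi\rangle\langle\psi|)^{\otimes k}\rangle$ has its Haar value. Every correlator with at most $k$ replicas then agrees with the Haar correlator at finite $N$, and so at every genus. Let $g_{\min}$ and $g_{\max}$ be the infimum and supremum of $g_{\mathcal E}(s)$ over all exact $k$-designs.

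The answer involves the function
$$\alpha(x)=\frac{\sqrt{(x-x_-)(x_+-x)}}{x},\qquad \alpha^*=\max\alpha=\frac{2\sqrt\lambda}{1-\lambda},$$
and the truncated slope
$$K(\beta,\lambda;a)=\frac1{2\pi}\int_{x\in[x_-,x_+],\ \alpha(x)<a}x^{2\beta-1}dx .$$
All limits are taken as $N\to\infty$, and $\ll$ means that the ratio tends to zero.

**Theorem 1.** *Let $N_A/N_B\to\lambda\in(0,1)$, and fix $\beta\ge0$ and $\epsilon\in(0,1)$. Consider either of two regimes:*

- *late times, $\ln N\ll s\ll N/\ln N$, with $j_*=\alpha^*s$;*
- *a fixed time $s\neq0$, with $j_*=2\ln N/\ln(1/\lambda)$.*

*At late times $g_H=(K(\beta,\lambda)+o(1))s$, and at fixed time $g_H=O(1)$. Moreover:*

*(a) If $k\ge(2+\epsilon)j_*$, then $g_{\min}$ and $g_{\max}$ both equal $g_H+o(1)$.*

*(b) If $k\le(2-\epsilon)j_*$, then for some $c>0$ and large $N$ we have $g_{\max}\ge cN^2$ at late times and $g_{\max}\ge N^c$ at fixed time.*

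*(c) If $k\le(1-\epsilon)j_*$, then $g_{\min}\to0$.*

*(d) If $k/j_*\to1+\tau$ with $0<\tau<1$, then $g_{\min}=g_H+o(1)$ at fixed time. At late times*
$$g_{\min}\ge\big(K(\beta,\lambda;\tau\alpha^*)+o(1)\big)s,$$
*with equality if in addition $s\ll\sqrt N$.*

For example, at $\lambda=1/2$ the ramp at a late time $s$ needs asymptotically $4\sqrt2\,s$ replicas. The order $N^2$ in (b) is the largest possible when $\beta\le1$, since then $|Z|\le N$.

At $\lambda=1$ the result of [5] has the JT form $s/\beta$. This case needs many more replicas.

**Theorem 2.** *Let $N_A=N_B$, fix $\beta>0$ and $s\ne0$, and put $j_*=N^{1/(1+2\beta)}$. Then $g_H=O(1)$. If $k\gg j_*$, both $g_{\min}$ and $g_{\max}$ equal $g_H+o(1)$. If $k\ll j_*$, then $g_{\min}\to0$ and $g_{\max}\to\infty$.*

The closest earlier results on designs are those of Low [7] and of Liu, Lloyd, Zhu and Zhu [8]. The latter showed that designs of order $\ln N$ have nearly maximal Rényi entropies of all orders. They also built 2-designs by rotating a prescribed Schmidt spectrum, a device that we use. Theorem 1 shows that logarithmic order does not control spectral correlations at late times. Pseudoentangled states [9], pseudochaotic Hamiltonians [10] and hard instances for spectrum estimation [11] also hide spectral information. Those constructions give approximate indistinguishability, whereas ours match the Haar moments exactly.

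Several ingredients have precedents. The linearity of a symmetric polynomial in its high power sums underlies the half-degree principle [12]. Sampling inequalities were used to construct spherical designs in [13], and eigenvalues were displaced to correct low moments in [14].

Section 2 reduces the problem to one about spectra and lists the Haar estimates we need. Section 3 shows what a design is forced to reproduce. Section 4 explains how to move a spectrum while keeping its low moments fixed, and Section 5 uses this to build the examples. Section 6 treats $\lambda=1$, and Section 7 discusses what remains open. Technical estimates are proved in three appendices.

## 2 State Designs and Replica Correlators

Put $p_j=\sum_ix_i^j$, so that $p_1=N$. In a $k$-design, every symmetric polynomial in the $x_i$ of degree at most $k$ has its Haar expectation.

Conversely, take any distribution of spectra with this property. Form the state $\sum_i\sqrt{x_i/N}\,|i\rangle|i\rangle$ and apply independent Haar unitaries on $A$ and $B$. By Schur–Weyl duality, the $k$-th moment operator is determined by its traces against pairs of permutations of the copies of $A$ and $B$. These traces are expectations of products of $p_j$ of total degree $k$. The ensemble is therefore a $k$-design, and we may work with spectra alone.

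Below, $c$ and $C$ are positive constants independent of $N$, and $\|\cdot\|_r$ is the $L^r$ norm in the ensemble under discussion. We write $k'=\lfloor k/2\rfloor$.

### Connected Orbits and Polynomial Degree

On an interval $I=[b_1,b_2]\subset(0,\infty)$ we use the angle $\theta$ defined by $2x=b_1+b_2+(b_2-b_1)\cos\theta$. Then
$$-\frac{d\ln x}{d\theta}=\alpha_I(x):=\frac{\sqrt{(x-b_1)(b_2-x)}}{x},$$
so $x^{is}$ oscillates in $\theta$ with local frequency $s\alpha_I(x)$. Let $\chi$ be smooth and supported in the interior of $I$. Repeated integration by parts gives
$$\int_0^\pi\chi(x)\,x^{\pm is}e^{\pm ij\theta}d\theta=O\big((j+s)^{-\infty}\big)\quad\text{if }|j-s\alpha_I|\ge c(j+s)\text{ on }\operatorname{supp}\chi. \tag{2.1}$$

The following interpretation is not needed in the proofs. On $[x_-,x_+]$, let $f_j$ be the $j$-th Fourier coefficient of $f$ in $\theta$. The term with $j$ connected orbits in the sum of [5] is $j|f_j|^2$, an instance of the Chebyshev diagonalization of [15]. At late times it comes from the points where $\alpha(x)=j/s$, so the sum effectively ends at $j=\alpha^*s$. The bound in Theorem 1(d) is the same sum cut off at $j=k-j_*$.

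### Estimates for the Haar Ensemble

Fix a small $\delta>0$. For $\lambda<1$ let $\hat I=[x_--\delta,x_++\delta]$, and let $T_j$ be the Chebyshev polynomials of $\hat I$. Define $\eta(x)=0$ on $\hat I$ and $\cosh\eta(x)=|T_1(x)|$ outside it. Put $S_j=\operatorname{tr}e^{j\eta}$. Appendix A proves the following facts about Haar states.

**(H1)** For $t\ge\delta$, the probability that some $x_i$ is further than $t$ from $[x_-,x_+]$ is at most $Ce^{-cNt}$. This includes $\lambda=1$.

For $\lambda<1$ and $j=o(N)$, the variable $S_j$, restricted to the event that the spectrum leaves $\hat I$, is exponentially small in every fixed $L^r$. Suppose also that $F$ is $L$-Lipschitz on $\hat I$ and $|F|\le Ce^{j\eta}$ on $[0,\infty)$. Then, up to an error of this kind, $\operatorname{tr}F$ is a variable that deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2/L^2}$.

**(H2)** Let $Y$ be a compact subinterval of $(\sqrt{x_-},\sqrt{x_+})$, or $Y=[-\sqrt3,\sqrt3]$ if $N_A=N_B$. There is $c_0>0$ with the following property. Given a constant $\gamma>0$ and an integer $D$, call a spectrum *regular* if every subinterval of $Y$ of length $\gamma/D$ contains at least $c_0\gamma N/D$ of the numbers $\pm\sqrt{x_i}$. If $1\ll D\ll N/\ln N$, irregular spectra have probability at most $Ce^{-cN/D}$.

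**(H3)** For $\lambda<1$, $1\ll s\ll N$ and any fixed bounded smooth $\phi$,
$$\operatorname{Var}_H\operatorname{tr}(\phi f)=\frac{s}{2\pi}\int_{x_-}^{x_+}|\phi|^2x^{2\beta-1}dx+o(s).$$

**(H4)** For $N_A=N_B$ and fixed $z$ with $\beta>0$, we have $\|Z-\langle Z\rangle\|_4=O(1)$. Also, $\phi_n(x)=\min(1,1/(n^2x))$ satisfies $\|\operatorname{tr}\phi_n\|_2\le CN/n$ for $1\le n\le N$.

The statements about $g_H$ in Theorems 1 and 2 follow from (H1), (H3) and (H4).

## 3 Polynomial Approximation and the Ramp

In this section $\lambda<1$. A design is also a design of every lower order, so we may assume $k=O(j_*)=o(N)$.

A design could place eigenvalues far outside $\hat I$, and we first bound their effect. We have $T_j^2\le e^{2j\eta}\le1+4T_j^2$. Since $\operatorname{tr}T_{k'}^2$ has degree at most $k$, (H1) gives
$$\langle S_{2k'}\rangle_{\mathcal E}\le N+4\langle\operatorname{tr}T_{k'}^2\rangle_H\le6N .$$
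The inequality $S_j^r\le N^{r-1}S_{jr}$ then yields, in every $k$-design,
$$\|S_j\|_{2k'/j}\le6N\qquad(1\le j\le2k'). \tag{3.1}$$

Next let $h_J$ be the Chebyshev series of $f$ on $\hat I$, truncated at degree $J\ge\beta$. Choose $0<\eta_1<\eta_0<\eta(0)$, and let $M$ be the maximum of $1+|f|$ on the ellipse $|\operatorname{Im}\theta|=\eta_0$. The $j$-th coefficient is at most $2Me^{-j\eta_0}$ in modulus. Where $\eta(x)\le\eta_1$ we sum the tail of the series. Elsewhere we sum its first $J+1$ terms and use $|f|\le Ce^{\beta\eta}$. In both cases
$$|f(x)-h_J(x)|\le CMe^{-J\eta_1}e^{J\eta(x)}\qquad(x\ge0).$$

At late times, bounding $|\arg x|$ on the ellipse gives
$$\ln M\le C+s\big(\eta_0\max\alpha_{\hat I}+C\eta_0^2\big).$$
We take $\delta$ and $\eta_0$ small and $\eta_1$ close to $\eta_0$. At fixed time $M=O(1)$, and we take $\eta_1$ close to $\eta(0)$, which tends to $\frac12\ln(1/\lambda)$ as $\delta\to0$. Hence for every $\epsilon'>0$ and all sufficiently small $\delta$,
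$$|f-h_J|\le N^{-1-c}e^{J\eta}\ \text{ on }[0,\infty)\qquad\text{if }J\ge(1+\epsilon')j_*. \tag{3.2}$$
At late times $c$ can be arbitrarily large, because $s\gg\ln N$. The same coefficient bound shows that, if $D=\lceil C_0j_*\rceil$ with $C_0>2$ a large enough constant,
$$|f-h_D|+|f'-h_D'|\le N^{-3}\quad\text{on }\hat I. \tag{3.3}$$

Now suppose $k\ge(2+\epsilon)j_*$. Equations (3.1) and (3.2) give $\|Z-\operatorname{tr}h_{k'}\|_2\le6N^{-c}$ in every $k$-design, including the Haar ensemble. The variance of $\operatorname{tr}h_{k'}$ is the same in all of them. So $|\sqrt{g_{\mathcal E}}-\sqrt{g_H}|\le12N^{-c}$, which proves Theorem 1(a).

### The Part of the Ramp That Survives

Let $k/j_*\to1+\tau$. For a polynomial $q$ of degree $d\le k'$,
$$g_{\mathcal E}\ge2\operatorname{Re}\operatorname{Cov}_{\mathcal E}(Z,\operatorname{tr}q)-\operatorname{Var}_{\mathcal E}\operatorname{tr}q .$$
Suppose $J+d\le 2k'$ and that replacing $Z$ by $\operatorname{tr}h_J$ changes the covariance by $o(1)$ in every design. Then the right side has its Haar value up to $o(1)$, so
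$$g_{\mathcal E}\ge g_H-\operatorname{Var}_H(Z-\operatorname{tr}q)-o(1). \tag{3.4}$$

At late times put $a=\tau\alpha^*$. Let $0\le\phi\le1$ be smooth, with compact support in $\{x\in(x_-,x_+):\alpha(x)<a\}$. Choose $a'<a$, and then $\delta$, so that $\alpha_{\hat I}<a'$ on this support. Take $d=\lfloor a's\rfloor$ and $J=2k'-d$. Then $d\le k'$, and $J/s\to\alpha^*+a-a'>\alpha^*$, so (3.2) applies for small $\delta$.

Let $q$ be the Chebyshev truncation of $\phi f$ at degree $d$. By (2.1), $q-\phi f$ and its derivative are $O(s^{-\infty})$ on $\hat I$. In particular $q$ is bounded there, so $|q|\le Ce^{d\eta}$ everywhere. Hölder's inequality with (3.1) and (3.2) bounds the change in the covariance by $CN^{1-c}=o(1)$. Now (3.4), (H1) and (H3) give
$$g_{\mathcal E}\ge\frac s{2\pi}\int_{x_-}^{x_+}\big(1-(1-\phi)^2\big)x^{2\beta-1}dx+o(s).$$
Letting $\phi$ increase to the indicator of $\{\alpha<a\}$ proves the late-time lower bound in (d).

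At fixed time take $q=h_d$ with $d$ fixed, and $J=\lceil(1+\tau/2)j_*\rceil$. The exponent conjugate to $2k'/J$ is at most some fixed even integer $r$. The $r$-th absolute central moment of $\operatorname{tr}q$ involves degree $rd\le k$, so it has its Haar value, which is bounded by (H1). The change in the covariance is therefore $O(N^{-c})$.

By (H1), $\limsup_N\operatorname{Var}_H(Z-\operatorname{tr}h_d)$ tends to zero as $d\to\infty$. Hence $g_{\min}\ge g_H-o(1)$. The Haar ensemble is itself a design, so (d) follows at fixed time.

## 4 Deforming the Spectrum at Fixed Rényi Entropies

To obtain exact designs we must move the eigenvalues while prescribing many power sums without error. Let $I$ be a compact subinterval of $(x_-,x_+)$, and choose $Y$ in (H2) to contain $\sqrt I$ in its interior. For $N_A=N_B$ take $I=[0,2]$.

Appendix B proves the following sampling inequality. There is $\gamma>0$ such that, for large $D$, if every subinterval of $Y$ of length $3\gamma/D$ contains at least $c_0\gamma N/D$ of the points $v_i$, then
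$$\sum_{v_i\in Y}|q(v_i)|\ge cN\int_{\sqrt I}|q(v)|\,dv\qquad(\deg q\le2D). \tag{4.1}$$
We use this $\gamma$ in the definition of regularity.

Fix a regular spectrum and put $y_i=\sqrt{x_i}$. Allow each $y_i\in Y$ to move to a point $y_i'$ with $|y_i'-y_i|\le\gamma/D$, and leave the others fixed. Throughout this cube, the moving points $\pm y_i'$ satisfy the hypothesis of (4.1).

Let $\mathcal V$ be the real polynomials of degree at most $D$ modulo constants, with norm $\int_I|h'|\,dx$. Define $\Phi(y')\in\mathcal V^*$ by
$$\Phi(y')(h)=\sum_i\big[h(y_i'^2)-h(y_i^2)\big].$$
The derivative of $\Phi$ maps the unit $\ell^\infty$ ball to a convex set. Its support function is $\sum|q(y_i')|$, summed over the moving points, where $q(y)=\frac d{dy}h(y^2)$ is odd. By (4.1), this set contains the ball of radius $c_1N$ in $\mathcal V^*$, for some constant $c_1>0$.

Given $\ell\in\mathcal V^*$ with $\|\ell\|<c_1\gamma N/(2D)$, minimize
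$$\|\Phi(y')-\ell\|+\tfrac12c_1N\|y'-y\|_\infty$$
over the cube. Comparison with $y'=y$ shows that a minimizer is interior. If $\Phi(y')\ne\ell$ there, some direction of $\ell^\infty$ norm at most one lowers the first term at rate $c_1N$. It raises the second term at no more than half that rate, which is a contradiction. Hence $\Phi(y')=\ell$.

We have shown that for every regular spectrum $x$, and every real function $w$ on $I$ with $|w|\le c_1\gamma N/(4D)$, there is a list $x_i'=y_i'^2\geq0$ such that
$$\sum_ih(x_i')-\sum_ih(x_i)=\int_Ih'w\,dx\quad(\deg h\le D),\qquad|\sqrt{x_i'}-\sqrt{x_i}|\le\gamma/D. \tag{4.2}$$
Taking the lexicographically first solution makes the choice measurable.

### Preserving the Design Property

Let $w_1,w_2$ be bounded real functions on $I$, orthogonal to all polynomials of degree less than $J$. Assume $J\ge\max(k',1)$ and $D\ge\max(k,J)$. Put
$$m_r=\int_If'w_r\,dx\qquad(r=1,2),$$
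and suppose that $\arg(m_1/m_2)$ stays away from $\pi\mathbb Z$.

Any complex number can be written as $U=U_1m_1+U_2m_2$ with $U_1,U_2$ real. We may use $w=U_1w_1+U_2w_2$ in (4.2) provided that
$$|U|\le B:=\frac{cN}{D}\min(|m_1|,|m_2|). \tag{4.3}$$
This leaves $p_1,\dots,p_J$ unchanged, so $x'$ is again a normalized spectrum. For $J<j\le D$ it changes $p_j$ by a fixed linear combination of $U_1$ and $U_2$.

Now draw $x$ from the Haar ensemble. Let $U$ be a random variable with $|U|\le B$ that vanishes on irregular spectra, and leave those spectra unchanged. A product of power sums of degree at most $k$ has at most one factor $p_j$ with $j>J$, because $2(J+1)>k$. Its change is therefore a linear combination of $U_1$ and $U_2$, multiplied by a symmetric polynomial of degree at most $k-J-1$. So **$x'$ defines an exact $k$-design whenever**
$$\langle Um\rangle=0\quad\text{for every symmetric polynomial }m\text{ of degree at most }k-J-1. \tag{4.4}$$
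The condition is empty when $J\ge k$.

For $\lambda<1$ we take $D$ as in (3.3). Applying (4.2) to $h_D$ shows that the deformed spectrum has
$$Z'=Z+U+O(N^{-2}). \tag{4.5}$$

## 5 Designs without the Haar Ramp

Let $\lambda<1$ and $J=\lfloor(1-\epsilon')j_*\rfloor$, with $\epsilon'\in(0,1)$ fixed. We first choose $w_1,w_2$ so that $B$ is large.

### Late Times

Take $I$ close to $[x_-,x_+]$. Let $\chi\ge0$ be a nonzero smooth bump supported where $\alpha_I>(1-\epsilon'/2)\alpha^*$. By (2.1), the first $J$ sine coefficients of $\chi x^{-is}$ in $\theta$ are $O(s^{-\infty})$. Subtract these terms and call the result $w_1+iw_2$.

For $\deg q<J$, the function $q\sin\theta$ is a combination of $\sin\theta,\dots,\sin J\theta$. So $w_1$ and $w_2$ have the required orthogonality. Also
$$m_1=\frac z2\int\chi x^{\beta-1}dx+o(1),\qquad m_2=-im_1+o(1).$$
Since $D=O(s)$, we may take $B=cN$.

### Fixed Time

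Let $P_J$ be the Legendre polynomial of an interval $[b_1,b_2]\subset(x_-,x_+)$, extended by zero, so that $|P_J|\le1$. Rodrigues' formula and $J$ integrations by parts give
$$\int f'P_J\,dx=z\binom{z-1}{J}\int_{b_1}^{b_2}x^{z-1}\left[\frac{(x-b_1)(b_2-x)}{(b_2-b_1)x}\right]^Jdx .$$
The bracket is largest at $x=\sqrt{b_1b_2}$, where it equals
$$\vartheta=\frac{\sqrt{b_2}-\sqrt{b_1}}{\sqrt{b_2}+\sqrt{b_1}}.$$
Since $z$ is not an integer, Laplace's method shows that the modulus is at least $J^{-C}\vartheta^J$. The phase is $s\ln\sqrt{b_1b_2}+o(1)$, plus a term independent of the interval.

As the interval approaches $[x_-,x_+]$, we have $\vartheta\to\sqrt\lambda$. Choose two such intervals whose values of $s\ln\sqrt{b_1b_2}$ do not differ by a multiple of $\pi$. Let $w_1,w_2$ be their Legendre polynomials, and let $I$ contain both intervals. Because $\lambda^{j_*/2}=1/N$, we may take $B=N^c$.

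### Raising and Removing the Ramp

Suppose $k\le(2-\epsilon)j_*$, and take $\epsilon'=\epsilon/2$, so that $J\ge k'$. On regular spectra let $U=\pm B$, with an independent fair sign. Then (4.4) holds. By (4.5) and (H2), the resulting design has $g_{\mathcal E}\ge(1-o(1))B^2$. This proves Theorem 1(b).

Suppose instead that $k\le(1-\epsilon)j_*$, and take $\epsilon'=\epsilon$, so that $J\ge k$. Put $U=\langle Z\rangle_H-Z$ when the spectrum is regular and $|Z-\langle Z\rangle_H|\le B$, and put $U=0$ otherwise. By (H1) and (H2), the second case has probability $O(N^{-\infty})$. Since $|Z|\le N^{1+\beta}$, equation (4.5) gives $g_{\mathcal E}\to0$. This proves Theorem 1(c).

These designs depend on $s$, but at late times one design can also fail on a whole window. In the first construction, keep $J,I,\chi$ fixed and enlarge $C_0$ if necessary. Use $w=\pm(cN/s)w_1$, with $w_1$ built from $\chi x^{-is'}$ and $s'$ uniform in $[s,2s]$. This shifts $Z$ by at least $cN$ in modulus at every time within a small constant of $s'$. The mixture is a $k$-design with $g_{\mathcal E}\ge cN^2/s\gg N$ throughout $[s,2s]$.

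### Between the Thresholds

It remains to attain the bound in (d) when $\ln N\ll s\ll\sqrt N$. Put $a=\tau\alpha^*$ and choose $\epsilon'<(1-\tau)/2$, so that $J\ge k'$. The degree in (4.4) is now
$$d=k-J-1=(a+\epsilon'\alpha^*+o(1))s .$$
Let $0\le\phi\le1$ be smooth and supported where $\alpha>a+2\epsilon'\alpha^*$. We would like to cancel
$$V=\operatorname{tr}(\phi f)-\langle\operatorname{tr}(\phi f)\rangle_H .$$

The function $\phi f$ oscillates faster than any polynomial of degree $d$, so $-V$ should nearly satisfy (4.4). Appendix C makes this exact. It constructs a variable $U$ that vanishes on irregular spectra, satisfies (4.3) and (4.4), and has
$$\|U+V\|_2=o(\sqrt s). \tag{5.1}$$
By (4.5) and (H3), the corresponding design has
$$g_{\mathcal E}=\frac s{2\pi}\int_{x_-}^{x_+}(1-\phi)^2x^{2\beta-1}dx+o(s).$$
Letting $\epsilon'\to0$ and $\phi$ increase to the indicator of $\{\alpha>a\}$ completes the proof of Theorem 1.

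## 6 Critical Case: $\lambda=1$

Let $N_A=N_B$, and fix $\beta>0$ and $s\ne0$. The branch point of $f$ now touches the spectrum, so polynomial approximations converge only as a power of the degree.

For large odd $n$, define the polynomial
$$Q_n(x)=\prod_{j=1}^{(n-1)/2}\Big(1-\frac{x}{5\sin^2(j\pi/n)}\Big)^2=\frac{\sin^2(n\arcsin\sqrt{x/5})}{n^2x/5}.$$
It has degree $n-1$ and is nonnegative. On $[0,5]$ it is at most $5\phi_n$, and for $x>5$ it is at most $e^{Cn(x-4)}$.

In this section $h_n$ denotes the Hermite interpolant of $f$ at the zeros of $Q_n$. Integrating $f(\zeta)/((\zeta-x)Q_n(\zeta))$ around the negative axis gives
$$|f(x)-h_n(x)|\le\frac{|\sin\pi z|}{\pi}Q_n(x)\int_0^\infty\frac{t^\beta\,dt}{(t+x)Q_n(-t)}\le Cn^{-2\beta}Q_n(x)\qquad(x\ge0). \tag{6.1}$$
The last step uses $Q_n(-t)\ge(1+cn^2t)^{\beta+1}$, which follows from the first $\lceil\beta\rceil+1$ factors.

If $k\gg j_*$, choose an odd $n\le k'$ with $j_*\ll n\ll N$. The norm $\|\operatorname{tr}Q_n\|_2$ has its Haar value in every $k$-design. By (H1) and (H4), this value is $O(N/n)$. Therefore
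$$\|Z-\operatorname{tr}h_n\|_2\le CNn^{-1-2\beta}=o(1)$$
in every design. The first half of Theorem 2 follows as in Section 3.

If $k\ll j_*$, we may increase $k$ so that $k\to\infty$ while still $k\ll j_*$. Take $J=k$. Since $Nk^{-2\beta}\gg j_*$, there is an odd $D$ with
$$j_*\ll D\ll\min(Nk^{-2\beta},\,N/\ln N).$$
Choose $b_1,b_2\in[1,2]$ with $s\ln(b_1/b_2)\notin\pi\mathbb Z$. Let $w_r$ be the Legendre polynomial of degree $k$ on $[0,b_r]$, extended by zero. Then
$$m_r=b_r^z\prod_{j=1}^k\frac{z-j}{z+j},$$
whose modulus is of order $k^{-2\beta}$. So $B\to\infty$ in (4.3).

We need a replacement for (4.5). Bernstein's inequality gives $|w_r'|\le k/\sqrt{x(b_r-x)}$. Integrating by parts and using (6.1), we find
$$\int(f-h_D)'w_r\,dx=O\big(D^{-2\beta}(1+k/D)\big)=O(D^{-2\beta}).$$
The coefficients $U_1,U_2$ are $O(N/D)$. The displacement bound in (4.2) gives $\phi_D(x_i')\le C\phi_D(x_i)$, and the moving points stay in $[0,5]$. Applying (4.2) to $h_D$ and using (H4), we obtain
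$$\|Z'-Z-U\|_2\le CND^{-1-2\beta}=o(1).$$

Condition (4.4) is empty, so both choices of $U$ from Section 5 give exact $k$-designs. The choice $U=\pm B$ gives $g_{\mathcal E}\to\infty$. The truncation of $\langle Z\rangle_H-Z$ gives $g_{\mathcal E}\to0$, by (H2) and the fourth moment bound in (H4). This proves Theorem 2.

## 7 Conclusion and Discussion

For $\lambda<1$ and $\ln N\ll s\ll N/\ln N$, the Haar assumption in [5] can be weakened to exact agreement on $(2+\epsilon)\alpha^*s$ replicas, and the constant $2$ cannot be lowered. In [5], $\alpha^*$ is the point at which two saddles collide, and the number of connected orbits is compared with the length of the throat of the double trumpet. In that language, the ramp at time $s$ is guaranteed once there are enough replicas to put the longest contributing throat on both boundaries.

The examples also limit what can be inferred for equilibrated or holographic states. Agreement with the Haar correlators on a bounded number of replicas, even exact agreement, does not determine the form factor at any fixed $s\ne0$. For equal subsystems and $\beta>0$, the number needed is exponential in the number of qubits.

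Several questions remain. We have not shown that the bound in Theorem 1(d) is attained for $s\gtrsim\sqrt N$. Our argument also stops a logarithmic factor short of the Heisenberg time, so it does not count the replicas needed for the plateau. Finally, the examples are approximate designs in every usual sense, but the positive results assume exact designs. It would be useful to know how much error they tolerate.

## A Estimates for the Haar Ensemble

**Proof of (H1).** The map from the state to the ordered vector $(\sqrt{x_i})$ is $\sqrt N$-Lipschitz in Euclidean norm. Lévy's inequality [16] bounds the probability that an $L$-Lipschitz function on a sphere of dimension $n$ deviates by $t$ from its mean or median by $Ce^{-cnt^2/L^2}$. Here $n$ is of order $N^2$.

The extreme eigenvalues converge in probability to $x_\pm$ [17], so Lévy's inequality gives the first claim. The second follows because $\eta(x)\le C\operatorname{dist}(x,[x_-,x_+])$. For the third, continue $F$ by constants outside $\hat I$. Its trace is then $CLN$-Lipschitz on the sphere.

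**The Laguerre kernel.** Let $R$ be an independent Gamma variable with shape $N_AN_B$ and mean one. Then $Rx$ is the spectrum of a complex Wishart matrix, and $\ln R=O(1/N)$ in every fixed $L^r$. Until we return to the Haar ensemble, $x$ denotes a Wishart eigenvalue.

Put $t=N_Bx$, $u=\ln x$, $\nu=N_B-N$ and $b=\sqrt{NN_B}$. Let $\psi_n\propto t^{\nu/2}e^{-t/2}L_n^{(\nu)}(t)$ be the Laguerre functions, orthonormal in $dt$, and write $\psi=\psi_N$. The spectrum is determinantal, with projection kernel $\mathcal K=\sum_{n<N}\psi_n\otimes\psi_n$. The Laguerre equation and lowering relation read
$$\psi_{uu}=-\omega^2\psi,\qquad\omega^2=\Big(N+\frac{\nu+1}2\Big)t-\frac{t^2+\nu^2}4,\qquad b\psi_{N-1}=\Big(N+\frac{\nu-t}2\Big)\psi-\psi_u. \tag{A.1}$$
The Christoffel–Darboux formula becomes
$$\begin{aligned}(t-t')\mathcal K(t,t')&=b\,[\psi_{N-1}(t)\psi(t')-\psi(t)\psi_{N-1}(t')]\\&=\psi(t)\psi_u(t')-\psi_u(t)\psi(t')-\tfrac12(t-t')\psi(t)\psi(t').\end{aligned} \tag{A.2}$$
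It follows that the mean density in $u$ satisfies
$$\varrho=\psi_u^2+\omega^2\psi^2-\tfrac12t\psi^2,\qquad\varrho_u=b\,t\,\psi\psi_{N-1}.$$
We also have
$$\operatorname{Var}\operatorname{tr}F=\frac12\iint|F(x)-F(x')|^2\mathcal K^2\,dt\,dt',\qquad\iint(x-x')^2\mathcal K^2\,dt\,dt'\le2. \tag{A.3}$$
Since $\mathcal K$ is a projection, the variance is at most $\langle\operatorname{tr}|F|^2\rangle$.

The Liouville–Green theorem [18, Ch. 6] approximates solutions of (A.1) by $\omega^{-1/2}e^{\pm i\Theta}$, where $\Theta_u=\omega$. The relative error is controlled by $\int|\omega^{-1/2}(\omega^{-1/2})_{uu}|\,du$. On compact subsets of $(x_-,x_+)$ we have $\omega\sim\frac12N_B\sqrt{(x-x_-)(x_+-x)}$, and the theorem gives
$$\psi=A\omega^{-1/2}\big(\cos\Theta+O(1/\omega)\big),\qquad\psi_u=-A\omega^{1/2}\big(\sin\Theta+O(1/\omega)\big). \tag{A.4}$$
Thus $\varrho=A^2(\omega+O(1))$, and the Marchenko–Pastur law [17] implies $A^2\to1/\pi$.

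If $\nu=0$, then $\omega$ is of order $N\sqrt x$ on $(0,7/2]$, and $\ln\omega$ has bounded $u$-derivatives there. So (A.4) holds on this interval wherever $\omega\ge1$.

**Proof of (H2).** By the formula for $\varrho$, the mean density of $\pm\sqrt x$ is at least $cN$ on $Y$, except possibly within $C/N$ of the origin. The number of points in a set is a sum of independent Bernoulli variables [19].

Divide $Y$ into cells of length $\gamma/(4D)$. By the Chernoff bound and a union bound, all cells contain at least half their expected count, except with probability $Ce^{-cN/D}$. Passing to the Haar spectrum moves the relevant points by less than one cell, except with probability $Ce^{-cN^2/D^2}$. The middle half of any interval of length $\gamma/D$ contains a cell, which proves the claim.

**Proof of (H3).** By (H1) it suffices to treat $F=\chi x^{is}$, with $\chi$ smooth and compactly supported in $(0,\infty)$. We start in the Wishart ensemble.

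In (A.3), replacing $F(x)-F(x')$ by $\chi(x)(x^{is}-x'^{is})$ changes the standard deviation by $O(1)$. For a small fixed $\sigma>0$, the pairs with $|x-x'|>\sigma$ contribute $O(1)$.

Consider the remaining pairs with $x\in[x_-+2\sigma,x_+-2\sigma]$. Equations (A.2) and (A.4) give
$$\mathcal K^2\,dt\,dt'=\frac{\sin^2(\Theta(u)-\Theta(u'))+O(|u-u'|)+o(1)}{\pi^2(u-u')^2}\,du\,du' .$$
Substitute $u'=u+\xi/s$. Since $\omega/s\to\infty$, the squared sine averages to $1/2$ on bounded ranges of $\xi$. The integrand is dominated by a multiple of $4\sin^2(\xi/2)/\xi^2$, whose integral is $2\pi$. These pairs therefore contribute $\frac s{2\pi}\int|\chi|^2du+o(s)$, integrated over the stated range of $x$.

All other pairs lie in $E\times E$, where $E=[x_0,\infty)\setminus[x_-+3\sigma,x_+-3\sigma]$ for a fixed $x_0>0$. We use
$$|x^{is}-x'^{is}|^2=2(u-u')\int_0^s\sin\big(r(u-u')\big)dr,\qquad u-u'=\int_0^\infty\frac{(t-t')\,d\zeta}{(t+\zeta)(t'+\zeta)} .$$
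Apply the first line of (A.2) to one factor of $\mathcal K$. The integral over $E\times E$ becomes a superposition of matrix elements of the other factor, which has operator norm one. It is therefore at most $Cs\|\psi\|_{L^2(E)}$. By (A.4),
$$\limsup\|\psi\|^2_{L^2(E)}\le1-\int_{x_-+3\sigma}^{x_+-3\sigma}\frac{dx}{\pi\sqrt{(x-x_-)(x_+-x)}}=O(\sqrt\sigma).$$
Letting $\sigma\to0$ proves the Wishart version of (H3).

Since $\int|\varrho_u|\,du\le b$, integration by parts shows that the Wishart mean of $\operatorname{tr}F$ is $O(N/s)$. Now let $x$ be a Haar spectrum again. We have
$$\sum_iF(Rx_i)=R^{is}\sum_iF(x_i)+O(N|\ln R|).$$
Hence $\|\sum_iF(x_i)\|_2=O(\sqrt s+N/s)$. The independence of $R$ and $x$ then gives
$$\Big\|\sum_iF(Rx_i)-\sum_iF(x_i)\Big\|_2=O\Big(1+\frac sN\Big(\sqrt s+\frac Ns\Big)\Big)=o(\sqrt s). \tag{A.5}$$
This proves (H3).

**Proof of (H4).** Here $\nu=0$. For $x\le3$ we have $|\psi|\le C\omega^{-1/2}$ and $|\psi_u|\le C\omega^{1/2}$. Where $\omega\ge1$ this is (A.4). Where $\omega<1$ it follows from the classical bound $|e^{-t/2}L_N(t)|\le1$ and integration of (A.1).

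Thus $\varrho\le C\omega$ on $(0,3]$, so the Wishart mean of $\operatorname{tr}\phi_n$ is $O(N/n)$. Its variance is at most its mean. On the independent event $R\le2$, which has probability at least $1/2$, we have $\phi_n(x)\le2\phi_n(Rx)$. This transfers the bound to Haar states.

For $x'<x\le3$, equation (A.2) now gives $|(t-t')\mathcal K|\le C(x/x')^{1/4}$. For $F(x)=f(\min(x,5))$, these pairs contribute to (A.3) at most
$$C\int_0^3x^{2\beta-1}dx\int_0^1\frac{|1-v^z|^2}{(1-v)^2}\frac{dv}{\sqrt v}<\infty .$$
When $\max(x,x')>3$ we have $|F(x)-F(x')|\le C|x-x'|$. So the Wishart variance of $\operatorname{tr}F$ is bounded.

Breuer and Duits [20] proved that a bounded real linear statistic of a determinantal process with a finite rank orthogonal projection kernel deviates from its mean by $t$ with probability at most
$$2\exp\big[-c\min(t^2/\operatorname{Var},\ t/\sup|F|)\big],$$
with $c$ absolute. Applied to the real and imaginary parts of $F$, this bounds the fourth central moment. Finally, outside an event of probability $Ce^{-cN}$, we have $\sum_iF(Rx_i)=R^zZ$ and $|Z|\le CN$. Since $R^z-1=O(1/N)$ in $L^4$, the same bound holds for $Z$.

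## B Proof of the Sampling Inequality

In this appendix norms are taken on the real line. Let $\sigma$ be the distance from $\sqrt I$ to the complement of $Y$. Put
$$L=12/\sigma,\qquad\gamma=\frac1{72L},\qquad W(v)=\Big(\frac{\sin Lv}{Lv}\Big)^{4D+2}.$$
For $y\in\sqrt I$, the function $G(v)=q(v)W(v-y)$ is integrable and entire, of exponential type at most $6DL$. Bernstein's inequality for such functions [21] gives
$$\|G\|_\infty\le\|G'\|_1\le6DL\|G\|_1 .$$

For $|v-y|\ge1/L$, Chebyshev's extremal inequality gives
$$|q(v)|\le(2L|v-y|)^{2D}\max_{|v'-y|\le1/L}|q(v')| .$$
On the interval in this maximum, $W(v'-y)\ge(\sin1)^{4D+2}$. Since $2/\sin^21<3$, it follows that
$$|G(v)|\le\Big(\frac3{L|v-y|}\Big)^{2D+2}\|G\|_\infty .$$
For large $D$, at least three quarters of $\|G\|_1$ therefore comes from $|v-y|\le\sigma/2$.

Cover this region by adjacent subintervals of $Y$ of length $3\gamma/D$. On each of them,
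$$\int|G|\le\frac{3\gamma}D\Big(\min|G|+\int|G'|\Big).$$
We bound the minimum by the average over the sample points in the subinterval, and sum. This gives
$$\frac34\|G\|_1\le\frac3{c_0N}\sum_{v_i\in Y}|G(v_i)|+\frac14\|G\|_1 .$$

Now integrate over $y\in\sqrt I$. For every $v$, the integral of $W(v-y)$ is at most $\|W\|_1$. For $v\in\sqrt I$ and large $D$ it is at least $\|W\|_1/3$, because $W$ is even and concentrates at zero. This proves (4.1).

## C Construction of the Optimal Design

We construct the variable $U$ in (5.1). Here $\ln N\ll s\ll\sqrt N$, the degree $d$ is of order $s$, and $F=\phi f$. Choose $I=[b_1,b_2]$ close enough to $[x_-,x_+]$ that $s\alpha_I\ge d+cs$ on the support of $\phi$. Write $\kappa(x)=(x-b_1)(b_2-x)$.

**Exact orthogonality in the Wishart ensemble.** The Vandermonde determinant times a symmetric polynomial of degree at most $d$ is a combination of Slater determinants of Laguerre polynomials. Their total degrees exceed that of the ground state by at most $d$. A centered linear statistic connects the ground state only to determinants in which one level $n<N$ is replaced by a level $m\ge N$.

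Hence the centered statistic $\operatorname{tr}\tilde F$ is orthogonal to all symmetric polynomials of degree at most $d$ if
$$\int\tilde F\,\psi_n\psi_m\,dx=0\qquad(n<N\le m,\ m-n\le d). \tag{C.1}$$
We find such an $\tilde F$, supported in $I$ and close to $F$.

By the three-term recurrence and (A.1), any combination $G$ of the products in (C.1) has the form $q_1\psi^2+q_2\psi\psi_u+q_3\psi_u^2$, with $\deg q_r\le d$. Put $\hat\omega=\omega/N$. On $I$ this function is bounded below and has bounded derivatives, and its square is a quadratic polynomial. Equation (A.4) gives
$$G=\frac{Q_0}{\hat\omega}+\frac{Q_1}{\hat\omega}\cos2\Theta+Q_2\sin2\Theta+O\Big(\frac1N\sum_r|Q_r|\Big), \tag{C.2}$$
where $Q_0,Q_1,Q_2$ now denote polynomials of degree at most $d+2$.

We use the $L^1$ Markov and Bernstein inequalities [21]. For polynomials $Q$ of this degree, they give
$$\int_I|Q'|\le Cd^2\int_I|Q|,\qquad\int_I\kappa|Q'|\le Cd\int_I|Q|. \tag{C.3}$$
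Divide $I$ into pieces that each cover between one and two periods of $\cos 2\Theta$. They have length $O(1/N)$. On each piece the functions $1,\cos2\Theta,\sin2\Theta$ are uniformly independent in $L^1$. By (C.3), freezing their coefficients on each piece costs $O(d^2/N)\sum_r\int_I|Q_r|$ in total. Since $d^2\ll N$,
$$\int_I|G|\ge c\sum_r\int_I|Q_r|. \tag{C.4}$$

Let $\pi_j$ be the orthonormal polynomials for the weight $\kappa$ on $I$. Define, on $I$,
$$F_1=\kappa\,\hat\omega\sum_{j\le d+2}\pi_j\int_I\frac{F\pi_j}{\hat\omega}\,dx ,$$
and extend it by zero. The $\pi_j$ and their derivatives are bounded by powers of $d$. So (2.1) shows that $F_1/\kappa$ and the Lipschitz constant of $F_1$ are $O(s^{-\infty})$.

By construction, $F-F_1$ is orthogonal to the first term of (C.2). It is $O(s)$-Lipschitz and bounded by $C\kappa$. Integrating the two oscillating terms by parts, and using (C.3) and (C.4), we obtain
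$$\Big|\int_I(F-F_1)G\Big|\le\frac{Cs}N\int_I|G| .$$
The Hahn–Banach theorem provides a function $F_2$ on $I$, with $|F_2|\le Cs/N$, such that $\tilde F=F-F_1-F_2$ satisfies (C.1). By (A.3) and the remark after it, the Wishart variances of $\operatorname{tr}F_1$ and $\operatorname{tr}F_2$ are $o(1)$ and $O(s^2/N)=o(1)$.

**Returning to the Haar ensemble.** Let $V_W$ be the centered Wishart statistic $\operatorname{tr}\tilde F$, and define
$$\tilde V(x)=\frac{\langle R^d\,V_W(Rx)\rangle_R}{\langle R^d\rangle}.$$
On the set $p_1=N$, every symmetric polynomial $m$ of degree at most $d$ agrees with a homogeneous one of degree $d$. Then $m(Rx)=R^dm(x)$, so $\langle\tilde Vm\rangle_H=0$.

Since $d\ll N$, we have $\|R^d\|_2/\langle R^d\rangle\to1$. The Cauchy–Schwarz inequality and (A.5) give $\|\tilde V-V\|_2=o(\sqrt s)$. We also have $|\tilde V-V|=o(N)$ for every spectrum, because $F_1$ and $F_2$ are uniformly $o(1)$ and $|F(Rx)-F(x)|\le Cs|\ln R|$.

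**Removing the exceptional spectra.** Let $\Omega$ be the event that the spectrum is regular and $|V|\le B/2$, where $B=cN$. By (H1) and (H2), its complement has probability $\varepsilon\le Ce^{-cN/s}$.

For $m$ as above, $m(Rx)$ is a polynomial of degree $2d$ in real Gaussian variables. Hypercontractivity [22] bounds its $L^4$ norm by $3^d$ times its $L^2$ norm. Interpolation and the independence of $R$ then give $\|m\|_2\le9^d\|m\|_1$ in the Haar ensemble.

Since $s\ll\sqrt N$, we have $9^dN\sqrt\varepsilon\to0$. It follows that $\|m\|_2\le2\cdot9^d\|m1_\Omega\|_1$, and hence
$$|\langle\tilde V1_\Omega m\rangle|=|\langle\tilde V1_{\Omega^c}m\rangle|\le CN\sqrt\varepsilon\,\|m\|_2=o(1)\,\|m1_\Omega\|_1 .$$
By Hahn–Banach, this functional of $m$ is represented by a function $V_1$ on $\Omega$ with $\sup|V_1|=o(1)$.

The variable $U=(V_1-\tilde V)1_\Omega$ satisfies (4.4) exactly. It vanishes on irregular spectra, obeys $|U|\le B/2+o(N)\le B$, and satisfies (5.1).
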